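# Overrelaxed preconditioned AOR iterative method for symmetric M-matrices: worst-case convergence factor and the exact SOR threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the AOR method with parameters $r,w$ and preconditioner $I+L+U$ for a system with Z-matrix $A=I-L-U$. The known comparison theorems for this preconditioner assume $r,w\le1$. For symmetric, or diagonally symmetrizable, M-matrices with Jacobi spectral radius $\beta\in(0,1)$, we determine the worst-case spectral radius of the preconditioned method for $0\le r<2$, $w\ge r$, $w>0$. On this class we prove strict improvement over the classical method in an explicit larger parameter region. For SOR with $0<r<2$, improvement holds on the whole class if and only if $r\le r_*(\beta)$. The threshold has a closed form, exceeds $1$, and tends to $2$ as $\beta\to1$. For unrestricted M-matrices, the comparison fails at every pair $0\le r<2$, $0<w<2$ with $r>1$ or $w>1$.

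AMS Mathematics Subject Classification: 65F10.

*Key words and phrases:* Z-matrix, Stieltjes matrix, AOR iterative method, overrelaxation, preconditioner, comparison theorem.

## 1. Introduction

Consider the linear system
$$Ax=b,\qquad A=I-L-U,$$
where $L\ge0$ is strictly lower triangular and $U\ge0$ is strictly upper triangular. Thus $A$ is a Z-matrix with unit diagonal and Jacobi matrix $B=L+U$. The AOR method of Hadjidimos [1] has the iteration matrix
$$L_{r,w}=(I-rL)^{-1}[(1-w)I+(w-r)L+wU]=I-wH_r,\qquad H_r=(I-rL)^{-1}A. \tag{1}$$

Multiplication by the preconditioner $P'=I+B$ gives
$$\bar A=P'A=I-B^2=\bar D-\bar L-\bar U,$$
where the three terms are the diagonal, strictly lower and strictly upper parts. The preconditioned iteration matrix is
$$\bar L_{r,w}=I-w\bar H_r,\qquad \bar H_r=(\bar D-r\bar L)^{-1}\bar A. \tag{2}$$
We write $L_r,\bar L_r$ for the SOR matrices ($w=r$), and $T,\bar T$ for the Gauss–Seidel matrices ($w=r=1$).

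Preconditioners with one off-diagonal entry per row were treated in [2, 3]. Wang, Zhang and Tan passed to $P'$ and stated the following result.

**Theorem** ([4, Theorem 2.3]). Suppose that $0\le r\le w\le1$, $w\ne0$, and
$$0<\sum_{k\ne i}a_{ik}a_{ki}<1\quad\text{for all } i. \tag{3}$$
Then $\rho(\bar L_{r,w})-\rho(L_{r,w})$ has the same sign as $\rho(L_{r,w})-1$.

The part that concerns convergent iterations says that $\rho(L_{r,w})<1$ implies
$$\rho(\bar L_{r,w})<\rho(L_{r,w}). \tag{4}$$
Wider families of preconditioners are studied by Wang and Song [5] and by Salkuyeh, Hasani and Beik [6]. The most general comparison we know is due to Song.

**Theorem** ([7, Theorem 3.2]). Let $A$ be a nonsingular M-matrix with unit diagonal. Let $P\ge0$, $P\neq I$, be nonsingular with unit diagonal, and let $PA$ be a Z-matrix. If $0\le r\le1$ and $0<w\le1$, the AOR spectral radius for $PA$ is at most $\rho(L_{r,w})$, and $\rho(L_{r,w})<1$.

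Song also gives strict versions and versions for the divergent case. These comparisons do not measure the gain. They also rely on nonnegative iteration matrices, and so they exclude overrelaxation.

In this paper we quantify (4) and extend it to overrelaxed iterations on the following class. For $0<\beta<1$, let $\mathcal S_\beta$ consist of the Z-matrices $A=I-B$ with unit diagonal, of any order, such that $\rho(B)=\beta$ and $\Delta A\Delta^{-1}$ is symmetric for some positive diagonal $\Delta$. Every nondiagonal Stieltjes matrix, scaled to unit diagonal, belongs to one of these classes. We assume neither irreducibility, nor (3), nor a consistent ordering.

Put
$$c=1-\beta^2,\qquad g=1-\frac{\beta^2}2,\qquad r_b=\frac2{1+\sqrt c},$$
so that $r_b$ is Young's parameter. For $0\le r<2$ define $\theta_1<1<\theta_2$ by
$$\frac1{\theta_1}=\frac r2+\Big(1-\frac r2\Big)\frac1c,\qquad \frac1{\theta_2}=\frac r2+\Big(1-\frac r2\Big)g. \tag{5}$$
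For $0\le r\le r_b$, let $\theta_0=\theta_0(r)$ be the smaller root of
$$(1-\theta)^2=\beta^2(1-r\theta), \tag{6}$$
and let $w_*(r)=2/(\theta_0+\theta_2)$. Finally, set
$$r_*=\frac2{1+\kappa_*},\qquad \kappa_*=\left(\frac{2-\beta^2\big(g+\sqrt{g^2+2}\,\big)}{2g}\right)^{1/2}. \tag{7}$$

Our results are as follows.

(i) For $0\le r<2$, $w\ge r$ and $w>0$,
$$\sup_{A\in\mathcal S_\beta}\rho(\bar L_{r,w})=\max\{1-w\theta_1,\ w\theta_2-1\}.$$

(ii) Inequality (4) holds on $\mathcal S_\beta$ for $0\le r\le r_*$ and $0<w<w_*(r)$, and also for $w=w_*(r)$ if $0<r\le r_*$. This region properly contains the square $0\le r\le1$, $0<w\le1$. For $1\le r\le r_*$ the bound $w_*(r)$ is best possible.

(iii) For SOR with $0<r<2$, inequality (4) holds on all of $\mathcal S_\beta$ if and only if $r\le r_*$. Here $1<r_*<r_b$, and $(2-r_*)/(2-r_b)\to2/\sqrt3$ as $\beta\to1$.

(iv) For unrestricted M-matrices, no point of $[0,2)\times(0,2)$ can be added to the square in Song's theorem, even for $P=P'$. Without symmetrizability, the SOR comparison fails just above $r=1$ for every fixed $\beta$.

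Our lower bound for the classical method and our use of Rayleigh quotients come from the theory of SOR for Stieltjes matrices of Kahan [8] and Varga [9]. For red-black matrices, passing to $I-B^2$ is cyclic reduction, for which block methods were compared by Hageman and Varga [10]. The new ingredient is Lemma 2.3, which exploits the fact that $B^2$ is the square of a nonnegative symmetric matrix.

Section 2 contains the comparison theorems, Section 3 proves their sharpness, and Section 4 gives numerical values.

## 2. Comparison results of the preconditioned and the classical AOR-type methods

A diagonal similarity of $A$ induces the same similarity of all matrices in (1) and (2). In proofs about $\mathcal S_\beta$ we therefore take $B$ symmetric. Then $\|B\|_2=\beta$, and $\bar A$ and $\bar D$ are positive definite.

The roots of (6) have product $c$ and sum $2-r\beta^2$. The sum decreases to $2\sqrt c$ as $r$ increases to $r_b$. Hence $\theta_0$ is positive and increasing on $[0,r_b]$, with $\theta_0(1)=c$ and $\theta_0(r_b)=\sqrt c$. Since $\theta_1=2c/(2-r\beta^2)$ is the harmonic mean of the roots,
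$$\theta_0<\theta_1\qquad(0\le r<r_b). \tag{8}$$

We begin with four lemmas. The first is classical, and we include its proof in our notation.

**Lemma 2.1** (Kahan [8], Varga [9]). Let $A\in\mathcal S_\beta$ and $0\le r\le r_b$. Then $H_r$ has an eigenvalue in $(0,\theta_0]$. Consequently $\rho(L_{r,w})\ge1-w\theta_0$ for $w>0$.

*Proof.* For $t>0$, the matrix $X=tL+U$ satisfies $\sqrt{X_{ij}X_{ji}}=\sqrt t\,B_{ij}$. The Cauchy–Schwarz inequality, applied to sums over paths, gives
$$t^{k/2}(B^k)_{ij}\le\sqrt{(X^k)_{ij}(X^k)_{ji}}.$$
By Gelfand's formula, $\rho(tL+U)\ge\sqrt t\,\beta$.

By (6), $1-r\theta>0$ on $[0,\theta_0]$. The continuous function $\rho((1-r\theta)L+U)-(1-\theta)$ is negative at $0$ and nonnegative at $\theta_0$. At a zero of this function, the Perron–Frobenius theorem shows that
$$A-\theta(I-rL)=(1-\theta)I-(1-r\theta)L-U$$
is singular. □

**Lemma 2.2.** We have $1<r_*<r_b$, and $w_*(r)>1$ on $[0,r_*]$. For $0\le r\le r_b$, the inequality $r\le w_*(r)$ holds if and only if $r\le r_*$. Moreover, $(2-r_*)/(2-r_b)\to2/\sqrt3$ as $\beta\to1$.

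*Proof.* For $r\le1$ we have $\theta_0+\theta_2\le c+1/g<2$, so $w_*(r)>1$. The function $r(\theta_0+\theta_2)$ is strictly increasing, because $r\theta_2=r/(g+r\beta^2/4)$. It is less than $2$ at $r=1$. At $r_b$ it exceeds $r_b(\sqrt c+1)=2$. Thus it equals $2$ at exactly one point $r\in(1,r_b)$.

At that point put $\kappa=2/r-1\in(0,1)$. Then $r\theta_2=2/(1+\kappa g)$, and so
$$1-r\theta_0=\frac{1-\kappa g}{1+\kappa g},\qquad 1-\theta_0=\frac{1-\kappa^2g}{1+\kappa g}.$$
By (6), the number $X=\kappa^2g<1$ satisfies $(1-X)^2=\beta^2(1-gX)$. Writing $1-X=\beta^2y$ gives $y^2-gy-\frac12=0$ with $y>0$. Hence $\kappa=\kappa_*$, which proves all assertions except the limit.

The quadratic for $X$ has roots with product $c$ and sum $2-\beta^2g\to3/2$, and $X$ is the smaller root. Therefore $X\sim2c/3$ and $\kappa_*^2\sim4c/3$ as $\beta\to1$. The limit follows. □

**Lemma 2.3.** Let $0\le c\le1$ and $y\in\mathbb C^n$. With $*$ denoting conjugation, put
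$$\ell=\Big(\sum_i|y_i|\Big)^2,\quad d=\sum_i|y_i|^2,\quad s=\Big|\sum_iy_i\Big|^2,\quad v=2\operatorname{Im}\sum_{i>j}y_i^*y_j.$$
Then the matrix
$$\begin{pmatrix}\ell-s+cd&v\\ v&s+\dfrac{\ell-2d}{1+c}\end{pmatrix} \tag{9}$$
is positive semidefinite.

*Proof.* By homogeneity we may assume $\ell=1$. Put
$$t_i=|y_i|,\qquad q=1-s\in[0,1],\qquad z=2\sum_{i>j}y_i^*y_j=s-d+\mathrm iv.$$

Suppose first that $d\ge1/2$. The triangle inequality gives $|z|\le1-d$. Hence $s+1-2d\ge0$ and $v^2\le q(s+1-2d)$. The diagonal entries of (9) are at least $q$ and $s+1-2d$, respectively, so the assertion follows.

Now let $d<1/2$, and put $\gamma=(1-d)(1-2d)/4$. We claim that
$$|z-\gamma|\le1-d-\gamma. \tag{10}$$

Fix a real $\phi$. Let $C$ be the Hermitian matrix with $C_{ii}=t_i$ and $C_{ij}=e^{\mathrm i\phi}\sqrt{t_it_j}$ for $i>j$. Then $\operatorname{tr}C=\operatorname{tr}C^2=1$. The product $C_{ij}C_{jk}C_{ki}$ equals $t_it_jt_k$ if two indices coincide, and $e^{\pm\mathrm i\phi}t_it_jt_k$ otherwise. Thus
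$$\operatorname{tr}C^3=1-6(1-\cos\phi)\sum_{i<j<k}t_it_jt_k.$$
By Cauchy–Schwarz, $\sum t_i^3\ge d^2$. Therefore
$$6\sum_{i<j<k}t_it_jt_k=1-3d+2\sum_it_i^3\ge1-3d+2d^2=4\gamma.$$

Let $\lambda\in(0,1]$ be the largest eigenvalue of $C$. The squares of the other eigenvalues sum to $1-\lambda^2$, so $\operatorname{tr}C^3\ge\lambda^3-(1-\lambda^2)^{3/2}$. It follows that
$$4\gamma(1-\cos\phi)\le(1-\lambda)\Big[1+\lambda+\lambda^2+(1+\lambda)\sqrt{1-\lambda^2}\Big].$$
Since $(1+\lambda)\sqrt{1-\lambda^2}\le(1+\lambda)^2/4+1-\lambda^2$, the bracket is at most $2+\lambda+(1+\lambda)^2/4\le4$. Hence $\lambda\le1-\gamma(1-\cos\phi)$.

Take the unit vector $u$ with $u_i=y_i/\sqrt{t_i}$, where $u_i=0$ if $t_i=0$. Then
$$d+\operatorname{Re}(e^{\mathrm i\phi}z)=u^*Cu\le1-\gamma+\gamma\cos\phi.$$
As $\phi$ is arbitrary, this proves (10).

Squaring (10) gives
$$v^2\le q(s+1-2d-2\gamma)=qs+(1-2d)\,q\,\frac{1+d}2.$$
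On the other hand,
$$\frac{q+cd}{1+c}\ge q\,\frac{1+cd}{1+c}\ge q\,\frac{1+d}2.$$
Thus $v^2\le(q+cd)\big(s+\frac{1-2d}{1+c}\big)$, and both factors are nonnegative. □

**Lemma 2.4.** Let $A\in\mathcal S_\beta$ be symmetric and let $x\in\mathbb C^n$, $x\ne0$. Put
$$\chi=\frac{x^*\bar Dx}{x^*\bar Ax},\qquad \psi=\frac{2\operatorname{Im}(x^*\bar Lx)}{x^*\bar Ax}.$$
Then
$$g\le\chi\le\frac1c,\qquad \psi^2\le(1-c\chi)\Big(\frac\chi g-1\Big). \tag{11}$$

*Proof.* Let $\|x\|_2=1$. For each $k$, apply Lemma 2.3 to $y_i=B_{ki}x_i$, and call the resulting quantities $\ell_k,d_k,s_k,v_k$. Since $(B^2)_{ij}=\sum_kB_{ki}B_{kj}$,
$$\sum_kd_k=1-x^*\bar Dx,\qquad\sum_ks_k=1-x^*\bar Ax,\qquad\sum_kv_k=2\operatorname{Im}(x^*\bar Lx).$$
Since $B\ge0$, we also have $\sum_k\ell_k=\|B|x|\|_2^2\le1-c$.

Add the matrices (9), and replace $\sum\ell_k$ by $1-c$. This can only increase the diagonal entries. Dividing by $x^*\bar Ax$ and using $1+c=2g$, we find that
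$$\begin{pmatrix}1-c\chi&\psi\\ \psi&\chi/g-1\end{pmatrix}$$
is positive semidefinite. □

**Remark 1.** The estimate $|x^*\bar Lx|\le|x|^T\bar L|x|$ of Kahan's theory gives (11) with the smaller number $1/(1+\beta^2)$ in place of $g$. This already allows some overrelaxation, but it does not give the sharp constants.

For real $\tau<\tau'$, let $K[\tau,\tau']$ be the closed disc with diameter $[\tau,\tau']$. For $w>0$,
$$\max_{\theta\in K[\tau,\tau']}|1-w\theta|=\max\{1-w\tau,\ w\tau'-1\}, \tag{12}$$
and the maximum is not attained at an interior point.

**Theorem 2.1.** Let $A\in\mathcal S_\beta$ and $0\le r<2$. Suppose that $0<\tau\le\theta_1$ and $r(\tau+\theta_2)\le2$. Then all eigenvalues of $\bar H_r$ lie in $K[\tau,\theta_2]$. If $r>0$ and $\tau<\theta_1$, they lie in its interior.

*Proof.* Define $h$ by $1/\tau=r/2+(1-r/2)h$. By (5), $h\ge1/c$. The condition $r(\tau+\theta_2)\le2$ is equivalent to
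$$\frac{r^2}4\le\Big(\frac1\tau-\frac r2\Big)\Big(\frac1{\theta_2}-\frac r2\Big)=\Big(1-\frac r2\Big)^2gh.$$

Let $\bar H_rx=\theta x$ with $x\neq0$. Since $\bar A$ is nonsingular, we may put $\eta=1/\theta$. Then $(\bar D-r\bar L)x=\eta\bar Ax$. Using $2\operatorname{Re}(x^*\bar Lx)=x^*\bar Dx-x^*\bar Ax$, we obtain
$$\eta=\frac r2+\Big(1-\frac r2\Big)\chi-\mathrm i\,\frac r2\,\psi.$$
Lemma 2.4 now gives
$$
\begin{aligned}
(\operatorname{Im}\eta)^2&\le\frac{r^2}4(1-c\chi)\Big(\frac\chi g-1\Big)\le\frac{r^2}{4gh}(h-\chi)(\chi-g)\\
&\le\Big(\frac1\tau-\operatorname{Re}\eta\Big)\Big(\operatorname{Re}\eta-\frac1{\theta_2}\Big).
\end{aligned}\tag{13}
$$
Thus $\eta\in K[1/\theta_2,1/\tau]$. Inversion maps this disc onto $K[\tau,\theta_2]$.

If $r>0$ and $\tau<\theta_1$, then $h>1/c$. The second inequality in (13) is then strict unless $\chi=g$. Suppose that $\chi=g$. By (11), $\psi=0$ and $\bar D-g\bar A$ is positive semidefinite, so $\bar Dx=g\bar Ax$. The eigenvalue equation becomes
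$$\big[(\eta/g-1)\bar D+r\bar L\big]x=0.$$
Since $\eta-g=r(1-g)/2>0$, this triangular matrix is nonsingular, a contradiction. □

**Theorem 2.2.** Let $A\in\mathcal S_\beta$, $0\le r<2$, $w\ge r$ and $w>0$. Then
$$\rho(\bar L_{r,w})\le R(r,w):=\max\{1-w\theta_1,\ w\theta_2-1\}.$$

*Proof.* If $r(\theta_1+\theta_2)\le2$, apply Theorem 2.1 and (12) with $\tau=\theta_1$. Otherwise take $\tau=2/r-\theta_2<\theta_1$, which is positive by (5). In this case
$$1-w\tau=1-2w/r+w\theta_2\le w\theta_2-1,$$
and the bound follows again. □

**Theorem 2.3.** Let $A\in\mathcal S_\beta$, $0\le r\le r_*$ and $0<w\le w_*(r)$. If $r=0$, assume $w<w_*(0)$. Then the preconditioned method converges, and
$$\rho(\bar L_{r,w})<1-w\theta_0\le\rho(L_{r,w}).$$

*Proof.* The second inequality is Lemma 2.1. The condition $w\le w_*(r)$ says that $w\theta_2-1\le1-w\theta_0$.

Let $r>0$. By (8) and Lemma 2.2, Theorem 2.1 applies with $\tau=\theta_0$. It puts the spectrum of $\bar H_r$ in the interior of $K[\theta_0,\theta_2]$, and (12) gives the first inequality.

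For $r=0$, use Theorem 2.2. Both terms in $R(0,w)$ are less than $1-w\theta_0$. □

The classical SOR method converges for positive definite matrices when $0<r<2$, by the Ostrowski–Reich theorem [11]. Together with Lemmas 2.1 and 2.2, the last two theorems give the following special cases.

**Corollary 2.1.** If $A\in\mathcal S_\beta$ and $0<r\le r_*$, then $\rho(\bar L_r)<\rho(L_r)<1$.

**Corollary 2.2.** If $A\in\mathcal S_\beta$, then
$$\rho(\bar T)\le\frac{\beta^2}{2-\beta^2}\le\frac{\rho(T)}{2-\rho(T)}.$$

## 3. Sharpness of the comparison results

Our examples are built from circulants. Let $Z_t$ be the $m\times m$ matrix with ones on the superdiagonal, $t$ in position $(m,1)$, and zeros elsewhere. Put $Z=Z_1$.

**Lemma 3.1.** Let $f$ be a polynomial of degree less than $m$, with $f(0)\ne1$. Multiplying the strictly lower part of $f(Z)$ by $t$ gives $f(Z_t)$. If $I-f(Z)=D_f-L_f-U_f$ is the usual decomposition, then $\theta$ is an eigenvalue of $(D_f-rL_f)^{-1}(I-f(Z))$ if and only if
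$$(1-\theta)(1-f(0))=f(\sigma)-f(0),\qquad \sigma^m=1-r\theta,$$
for some $\sigma\in\mathbb C$.

*Proof.* The first assertion holds for each power $Z^j$ with $0\le j<m$. For $t=1-r\theta$, it gives
$$I-f(Z)-\theta(D_f-rL_f)=\big[(1-\theta)(1-f(0))+f(0)\big]I-f(Z_t).$$
The eigenvalues of $Z_t$ are the solutions of $\sigma^m=t$. □

On a small disc about a point where $1-r\theta\neq0$, we can choose a holomorphic logarithm and define
$$e_m(\theta)=\exp\big(m^{-1}\log(1-r\theta)\big). \tag{14}$$
Then $e_m\to1$ uniformly on that disc. If $\zeta^m=1$, the number $\sigma=\zeta e_m(\theta)$ satisfies $\sigma^m=1-r\theta$.

For $k\ge2$ and even $m>2k$, put
$$A_{k,m}=\begin{pmatrix}I&-C\\-C^T&I\end{pmatrix},\qquad C=\frac\beta k\,(I+Z+\dots+Z^{k-1}).$$
These matrices are irreducible and belong to $\mathcal S_\beta$. They satisfy (3), with every sum equal to $\beta^2/k$.

They are also consistently ordered. Young's formula [11] therefore gives $\rho(L_r)=\Lambda(r)$ for each of them, where
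$$\Lambda(r)=\begin{cases}1-r\theta_0,&0<r\le r_b,\\ r-1,&r_b\le r<2.\end{cases} \tag{15}$$

**Lemma 3.2.** Let $0\le r<2$.

(1) The number $\theta_1$ is a limit of eigenvalues of $\bar H_r$ for suitable matrices $A_{k,m}$.

(2) For $A_{2,m}$, the matrix $\bar H_r$ has an eigenvalue that tends to $\theta_2$ as $m\to\infty$.

(3) If $1\le r\le r_b$, the spectrum of $H_r$ lies in $K[\theta_0,1]$ for every $A_{k,m}$.

*Proof.* The matrix $\bar A$ is the direct sum of two copies of $I-CC^T$, and
$$CC^T=f_0I+\sum_{j=1}^{k-1}f_j(Z^j+Z^{m-j}),\qquad f_j=\frac{\beta^2(k-j)}{k^2}.$$
By Lemma 3.1, $\theta$ is an eigenvalue of $\bar H_r$ whenever $\sigma^m=t=1-r\theta\ne0$ and
$$\Phi(\theta,\sigma):=(1-\theta)(1-f_0)-\sum_{j=1}^{k-1}f_j(\sigma^j+t\sigma^{-j})=0.$$

(1) The affine function $\Phi(\theta,1)$ has the unique zero
$$\theta^{(k)}=\frac c{1-r\beta^2/2-(1-r/2)\beta^2/k}.$$
These numbers decrease strictly to $\theta_1$, so $r\theta^{(k)}\ne1$ for large $k$. For fixed such $k$, the functions $\Phi(\theta,e_m(\theta))$ converge uniformly to $\Phi(\theta,1)$ near $\theta^{(k)}$. By Hurwitz's theorem they have zeros tending to $\theta^{(k)}$.

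(2) For $k=2$ we have $\Phi(\theta,-1)=1-\theta/\theta_2$. If $r\theta_2\ne1$, the same argument applies with $\sigma=-e_m(\theta)$, since $m$ is even.

If $r\theta_2=1$, take $\sigma=-t^{1/m}$ for real $\theta\in[\theta_2-\varepsilon,\theta_2]$. The equation becomes
$$(1-\theta)g+\frac{\beta^2}4\big(t^{1/m}+t^{1-1/m}\big)=0.$$
The left side is negative at $\theta_2$. At $\theta_2-\varepsilon$ it tends to $\varepsilon/\theta_2>0$. Hence it has a zero between these points for large $m$.

(3) The block form of $A_{k,m}$ shows that each eigenvalue of $H_r$ satisfies $(1-\theta)^2=\nu^2(1-r\theta)$ for a singular value $\nu\le\beta$ of $C$. If $\nu=0$, then $\theta=1$.

If $\nu>0$ and $\theta$ is real, then $1-r\theta\ge0$ and $(1-\theta)^2\le\beta^2(1-r\theta)$. Hence $\theta_0\le\theta\le1/r\le1$.

If $\theta$ is not real, the product of $1-r\theta$ over the two conjugate roots is $(r-1)^2$. Thus $\theta\in K[2/r-1,1]$, and $2/r-1\ge\sqrt c\ge\theta_0$. □

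**Theorem 3.1.** Let $0<\beta<1$.

(1) If $0\le r<2$, $w\ge r$ and $w>0$, then $\sup_{A\in\mathcal S_\beta}\rho(\bar L_{r,w})=R(r,w)$.

(2) If $1\le r\le r_b$ and $w>w_*(r)$, then $\rho(\bar L_{r,w})>\rho(L_{r,w})$ for $A_{2,m}$ with $m$ sufficiently large.

*Proof.* Part (1) follows from Theorem 2.2 and Lemma 3.2 (1), (2).

In part (2), we have $w\theta_2-1>1-w\theta_0$ and $\theta_2>1$. Lemma 3.2 (2), (3) and (12) give, for $A_{2,m}$,
$$\rho(L_{r,w})\le\max\{1-w\theta_0,\ w-1\}<w\theta_2-1\le\liminf_{m\to\infty}\rho(\bar L_{r,w}).\qquad\square$$

**Corollary 3.1.** For $0<r<2$,
$$\sup_{A\in\mathcal S_\beta}\frac{\rho(\bar L_r)}{\rho(L_r)}=\frac{R(r,r)}{\Lambda(r)}.$$
The inequality $\rho(\bar L_r)<\rho(L_r)$ holds for all $A\in\mathcal S_\beta$ if and only if $r\le r_*$. For $r_*<r<2$, it is reversed for $A_{2,m}$ with $m$ sufficiently large.

*Proof.* On $\mathcal S_\beta$ we have $\rho(L_r)\ge\Lambda(r)$. For $r\le r_b$ this is Lemma 2.1, and for $r\geq r_b$ it follows from $\det L_r=(1-r)^n$. Equality holds for the matrices $A_{k,m}$, which also approach the supremum in Theorem 3.1 (1). This proves the formula.

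The range $r\le r_*$ is covered by Corollary 2.1. For $r_*<r\le r_b$, Lemma 2.2 gives $r>w_*(r)$, so Theorem 3.1 (2) applies. For $r>r_b$, use Lemma 3.2 (2) and $r\theta_2-1>r-1=\Lambda(r)$. □

**Corollary 3.2.** The worst-case factor $\sup_{A\in\mathcal S_\beta}\rho(\bar L_r)$ has the unique minimizer $r=2/(1+\sqrt{c/g})$ in $(0,2)$. Its minimum is $(1-\sqrt{cg})/(1+\sqrt{cg})$.

*Proof.* With $\kappa=2/r-1$, formula (5) gives
$$R(r,r)=\max\Big\{\frac{\kappa-c}{\kappa+c},\ \frac{1-\kappa g}{1+\kappa g}\Big\}.$$
The first term increases with $\kappa$ and the second decreases. They agree when $\kappa^2=c/g$. □

The remaining two theorems explain why the class of matrices has to be restricted.

**Theorem 3.2.** Let $0\le r<2$ and $0<w<2$, with $r>1$ or $w>1$. There is an irreducible nonsingular M-matrix with unit diagonal, satisfying (3), for which
$$\rho(L_{r,w})<1\qquad\text{and}\qquad\rho(\bar L_{r,w})>\rho(L_{r,w}).$$
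If $w>1$, it can be chosen with $\rho(\bar L_{r,w})>1$.

*Proof.* It suffices to obtain these inequalities for some $B\ge0$ with $\rho(B)<1$ such that $B$ and $B^2$ have zero diagonals. Adding a small positive number to all off-diagonal entries of $B$ then gives irreducibility and (3), and preserves the strict inequalities.

Write $\mu=1-\theta$ and $t=1-r+r\mu$. The corresponding AOR eigenvalue is $1-w+w\mu$. For $0<\varepsilon<1$, put
$$p_\varepsilon(\sigma)=\frac{\varepsilon\sigma}{1-(1-\varepsilon)\sigma}.$$
Its Taylor series has nonnegative coefficients and converges uniformly on $|\sigma|\le1$. If $p$ is a polynomial with nonnegative coefficients, $p(1)\le1$ and $m>2\deg p$, then
$$|p(\sigma)|\le\max\{1,|t|\}^{1/2}\qquad\text{whenever }\sigma^m=t. \tag{16}$$

*Case 1: $1<w<2$.* The disc $\Gamma=\{\mu:|1-w+w\mu|\le1\}$ has $0$ in its interior. A point $\mu\ne1$ lies in $\Gamma$ if and only if $\operatorname{Re}(1-\mu)^{-1}\ge w/2$.

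Take $\varepsilon=2-w$. From
$$\frac1{1-p_\varepsilon(\sigma)}=1+\frac{\varepsilon\sigma}{1-\sigma}$$
we see that $p_\varepsilon$ maps the closed unit disc into $\Gamma$ and the unit circle into $\partial\Gamma$. As $\sigma\to1$ on the circle,
$$\operatorname{Re}\frac1{1-p_\varepsilon^2}=\frac12\operatorname{Re}\Big(\frac1{1-p_\varepsilon}+\frac1{1+p_\varepsilon}\Big)\longrightarrow\frac{w+1}4<\frac w2.$$

Choose a small $\delta>0$, and then a Taylor polynomial $p$ of $(1-\delta)p_\varepsilon$ of high degree. Then $p$ maps the closed unit disc into the interior of $\Gamma$, while $p^2\notin\Gamma$ on an arc of the unit circle. On this arc choose a root of unity $\zeta$ with $1-r+rp(\zeta)^2\ne0$.

Let $B=p(Z)$, where $m>2\deg p$ and $\zeta^m=1$. Then $\rho(B)=p(1)<1$. By Lemma 3.1, the eigenvalues $\mu$ of $I-H_r$ satisfy $\mu=p(\sigma)$ and $\sigma^m=t$. By (16), they are bounded independently of $m$. Hence $|\sigma|\le1+o(1)$ uniformly, and $\rho(L_{r,w})<1$ for large $m$.

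For $I-\bar H_r$ the equation is $\mu=p(\sigma)^2$. Substituting $\sigma=\zeta e_m(1-\mu)$ and using Hurwitz's theorem gives eigenvalues tending to $p(\zeta)^2\notin\Gamma$. Thus $\rho(\bar L_{r,w})>1$ for large $m$.

*Case 2: $1<r<2$ and $0<w\le1$.* Since $3(r-1)<2r-1$, we can choose $\alpha$ with
$$\frac1{2r-1}<\alpha<\min\Big\{1,\frac1{3(r-1)}\Big\}.$$
For a number $\beta$ to be fixed, put
$$u(\zeta)=u_1\zeta-u_2\zeta^2,\qquad u_1=\frac{1-\alpha}\beta+\alpha r,\qquad u_2=\frac{\alpha(r-1)}{\beta^2}.$$
At $\beta=1$ we have $u_1>4u_2$ and $u_1-u_2=1$. The derivative of $u_1-u_2$ with respect to $\beta$ at this point is $\alpha(2r-1)-1>0$. Fix $\beta<1$ so close to $1$ that
$$u_1>4u_2,\qquad u_1-u_2<1,\qquad 1-r+r\beta^2>0.$$

On the unit circle, $\operatorname{Re}u=u_1x-u_2(2x^2-1)$ with $x=\operatorname{Re}\zeta$, and this increases with $x$. Hence $\operatorname{Re}u\le u_1-u_2<1$ on the closed unit disc. For small $\varepsilon$, the values of $u$ on that disc therefore lie in the open disc with centre $1-1/\varepsilon$ and radius $1/\varepsilon$.

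For $0<|\sigma|\le1$, the number $1/p_\varepsilon(\sigma)=1-1/\varepsilon+1/(\varepsilon\sigma)$ is not in this open disc. By compactness, a Taylor polynomial $p$ of $p_\varepsilon$ of high degree, rescaled so that $p(1)=1$, satisfies
$$p(\sigma)u(\zeta)\ne1\qquad(|\sigma|\le1,\ |\zeta|\le1). \tag{17}$$

For $m>2\deg p$, let
$$B=I_m\otimes E+p(Z)\otimes F,\qquad E=\beta\begin{pmatrix}0&0\\ \alpha&0\end{pmatrix},\quad F=\beta\begin{pmatrix}0&1\\0&1-\alpha\end{pmatrix}.$$
All row sums of $B$ equal $\beta$. Since $tL+U=tI_m\otimes E+p(Z_t)\otimes F$, each eigenvalue $\mu$ of $I-H_r$ satisfies
$$\mu^2=p(\sigma)\big[\beta(1-\alpha)\mu+\beta^2\alpha t\big],\qquad\sigma^m=t.$$
By (16), these eigenvalues are bounded independently of $m$. Every limit point $\mu\neq0$ thus satisfies $p(\sigma)u(\beta^2/\mu)=1$ for some $|\sigma|\le1$. By (17), $|\mu|<\beta^2$. Consequently
$$\limsup_{m\to\infty}\rho(L_{r,w})<1-w+w\beta^2<1.$$

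Since $E^2=0$, the diagonal blocks of $B^2$ vanish, and
$$t\bar L+\bar U=(I_m\otimes E+p(Z_t)\otimes F)^2.$$
For real $\mu$ near $\beta^2$ we have $t>0$, and this matrix has the eigenvalue $\rho(E+p(t^{1/m})F)^2$. This eigenvalue is continuous in $\mu$ and tends uniformly to $\rho(E+F)^2=\beta^2$. By the intermediate value theorem, it equals $\mu$ at points $\mu_m\to\beta^2$. These points are eigenvalues of $I-\bar H_r$. Hence $\liminf_{m\to\infty}\rho(\bar L_{r,w})\ge1-w+w\beta^2$. □

**Theorem 3.3.** For every $\beta\in(0,1)$ there is $\delta>0$ with the following property. For each $r\in(1,1+\delta)$, some $3\times3$ Z-matrix with unit diagonal satisfies (3), $\rho(B)=\beta$, and $\rho(L_r)<\rho(\bar L_r)<1$.

*Proof.* Take $m=3$ and $B=\beta Z^2$, so that $B^2=\beta^2Z$. The characteristic polynomials of $L_r$ and $\bar L_r$ are
$$(\lambda+r-1)^3-r^3\beta^3\lambda^2\qquad\text{and}\qquad(\lambda+r-1)^3-r^3\beta^6\lambda.$$
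At $r=1$ their roots are $\beta^3,0,0$ and $\beta^3,-\beta^3,0$.

By implicit differentiation at $r=1$, the root $\beta^3$ of the first polynomial has derivative $-3(1-\beta^3)$. The root $-\beta^3$ of the second has derivative $-\frac32(1+\beta^3)$. Hence
$$\rho(L_r)<\beta^3<\rho(\bar L_r)<1$$
for $r$ slightly greater than $1$. For each such $r$, add a small positive number to the off-diagonal entries of $B$ and rescale to restore $\rho(B)=\beta$. □

## 4. Example

Table 1 compares the threshold (7) with Young's parameter.

Table 1. The exact SOR threshold on $\mathcal S_\beta$

| $\beta$ | $r_*$ | $r_b$ |
|---|---|---|
| 0.5 | 1.0619 | 1.0718 |
| 0.9 | 1.3505 | 1.3929 |
| 0.99 | 1.7212 | 1.7527 |
| 0.999 | 1.9019 | 1.9144 |

Now take $\beta=0.9$. Table 2 lists the best classical factor $\Lambda(r)$ and the worst preconditioned factor $R(r,r)$ on $\mathcal S_{0.9}$, evaluated from (15) and (5). Every $A_{k,m}$ attains the first, and suitable $A_{k,m}$ approach the second.

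Table 2. Extreme spectral radii of the SOR-type methods on $\mathcal S_{0.9}$

| $r$ | $\min\rho(L_r)$ | $\sup\rho(\bar L_r)$ |
|---|---|---|
| 1.00 | 0.8100 | 0.6807 |
| 1.10 | 0.7671 | 0.6231 |
| 1.20 | 0.7101 | 0.5564 |
| 1.30 | 0.6249 | 0.5147 |
| 1.35 | 0.5558 | 0.5546 |
| 1.38 | 0.4846 | 0.5781 |
| 1.50 | 0.5000 | 0.6690 |

Only the first row lies in the parameter range of the comparison theorems of [4, 7]. The two columns cross at $r_*\approx1.3505$.

**Remark 2.** As in [4], we compare convergence factors per iteration, and not the work per iteration. On $\mathcal S_\beta$, the SOR comparison is settled for all $0<r<2$, and the AOR comparison for all $w>0$ when $1\le r\le r_*$. For other $r$ we have not determined the full range of admissible $w$. The case $\rho(B)\ge1$ is not treated here.
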